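# Latent Task Assignment at the Oracle Rate: Under Gaussian Noise, Least Squares That Learns the Task Distribution Learns the Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-task learner can learn the wrong collection of models, or it can give the right models to the wrong tasks. Yang et al. [2019] guard against such negative transfer with a transport constraint and a spectral penalty. We prove that, for squared error averaged over tasks, the second failure is controlled by the first. Suppose all tasks have Gaussian noise of level $\sigma$, and take a global minimizer of least squares with any nonnegative regularizer that treats the tasks symmetrically, convex or not. For every $\tau>\sigma$, its risk is at most $(3\mathcal B(\tau)+2\mathcal M^2)/(1-\sigma/\tau)$. Here $\mathcal M$ is the root mean square Wasserstein distance between the learned and true task distributions, and $\mathcal B(\tau)$ is the risk, at noise $\tau$, of an oracle that knows all task vectors up to order. The risk is also at least $\max\{\mathcal B(\sigma),\mathcal M^2\}$. No assumption is made on the dimension, the number of tasks or their geometry. The underlying inequality shows that, for every prior with finite variance, optimal transport from the noisy law to the clean law denoises within a factor $2/(1-\sigma/\tau)$ of the Bayes risk at noise $\tau$. This factor is optimal up to a constant, and no finite factor works at $\tau=\sigma$. We also treat single-index classification tasks with Gaussian inputs.

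## 1 Introduction

Multi-Task Learning (MTL) fits many related models together so that each benefits from the data of the others [Caruana, 1997]. When the tasks are heterogeneous, a task may be drawn toward models built for unrelated tasks. This is *negative transfer*.

Two remedies are common. One groups the tasks [Jacob et al., 2009, Kang et al., 2011]. The other writes the parameter matrix as $W=LS$, where $L$ holds latent tasks and $S$ assigns them to output tasks [Kumar and Daumé III, 2012]. Generalized Block-Diagonal Structure Pursuit (GBDSP) [Yang et al., 2019] combines the two. It ties $S$ to a transportation polytope and penalizes assignments across groups. Its generalization bound does not say whether the resulting assignment is as accurate as the data permit. Sharper rates are available for specific structures, such as finite mixtures [Kong et al., 2020] and a shared subspace [Cai et al., 2026].

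We ask a question that precedes the choice of structure. *If a least-squares method learns the right distribution of models, does it assign them to tasks nearly optimally?* The question is open to doubt even when the models are known exactly. Each task then has many candidates, and a rich group of wrong candidates can fit its noise better than the right one.

Three lines of work come close.

- **Denoising with a prescribed output law.** Posterior sampling has the correct law and twice the Bayes risk [Blau and Michaeli, 2018]. The best estimator with the correct law transports the *posterior mean* to the prior [Freirich et al., 2021, García Trillos and Sen, 2024]. Both need the posterior. Transporting the raw observation was analyzed by Wang et al. [2023] under additional independence assumptions.
- **Least-squares matching.** Guarantees exist for separated points [Collier and Dalalyan, 2016] and for classes of random point clouds [Kunisky and Niles-Weed, 2022, Schwengber and Oliveira, 2024]. They concern the number of mismatches, whereas we study squared error for every point cloud.
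- **Optimality of least squares.** Least squares can be far from optimal, but with a convex constraint or penalty it is admissible up to a constant [Chatterjee, 2014, Chen et al., 2017]. For convex classes, its suboptimality is due to bias [Kur et al., 2023].

We answer the question affirmatively in the Gaussian model, against an oracle that faces slightly more noise. One inequality bounds the risk of any least-squares estimator by a Bayes risk and by the error in the estimator's own law. It needs no convexity, so it covers global minimizers of GBDSP with $L$ and $S$ both learned. It also gives a dimension-free guarantee for transport denoising and an admissibility theorem for nonconvex penalties. Two constructions show that neither the marginal constraint nor the extra noise can be removed.

## 2 From Task Distributions to Task Assignments

**Notations** $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\mathcal L(v)$ is the law of $v$. $\mathsf W$ is the quadratic Wasserstein distance. $\mathrm{KL}$ and $I(\cdot\,;\cdot)$ are relative entropy and mutual information, in nats. For a law $\mu$ on $\mathbb R^D$ with finite second moment,
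$$\mathrm{mmse}_\mu(\tau)=\mathbb E\|\theta-\mathbb E[\theta\mid\theta+\tau g]\|^2,$$
where $\theta\sim\mu$ and $g\sim\mathcal N(0,I_D)$ are independent. This quantity is nondecreasing in $\tau$. There are $T$ output tasks, $k$ latent tasks and $K$ groups. $\Pi(\mathbf a,\mathbf b)$ is the set of nonnegative matrices with row sums $\mathbf a$ and column sums $\mathbf b$.

### 2.1 Model Formulation

Let $W=[w_1,\dots,w_T]\in\mathbb R^{d\times T}$ be arbitrary, and let $\mu_W$ be the empirical law of its columns. We observe
$$Y=W+\sigma G, \tag{1}$$
where $G$ has independent standard Gaussian entries. Regression with $X^{(t)\top}X^{(t)}=nI$ and Gaussian response noise of variance $\sigma_0^2$ reduces to (1), with $\sigma^2=\sigma_0^2/n$. So does regression with any design common to all tasks, if error is measured in the prediction norm.

A *regularizer* is a lower semicontinuous function $\Omega$ with values in $[0,\infty]$ that is finite somewhere. We study
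$$\widehat W\in\operatorname*{argmin}_Z\ \|Y-Z\|^2+\Omega(Z). \tag{Obj}$$
For GBDSP, $\Omega(Z)$ is the least total penalty over all factorizations $Z=LS$ and all auxiliary variables. It is invariant under permutations of the tasks. So are the trace norm and the usual clustering and sparse coding penalties.

**Definition 1.** *Let $\Gamma$ be a compact group of linear isometries of $\mathbb R^{d\times T}$. Unless stated otherwise, $\Gamma$ is the group of column permutations. The risk, the mismatch and the oracle risk are*
$$\mathcal R=\frac1T\mathbb E\|\widehat W-W\|^2,\qquad \mathcal M^2=\frac1T\mathbb E\min_{V\in\Gamma W}\|\widehat W-V\|^2,$$
$$\mathcal B(\tau)=\frac1T\inf_F\max_{V\in\Gamma W}\mathbb E\|F(V+\tau G)-V\|^2,$$
*where $F$ ranges over all estimators.*

For permutations, $\mathcal M^2=\mathbb E\,\mathsf W^2(\mu_{\widehat W},\mu_W)$. The mismatch therefore ignores which task receives which model. The oracle is that of compound decision theory [Hannan and Robbins, 1955]. It knows the task vectors up to order and has unlimited computation.

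### 2.2 Least Squares as Optimal Transport

For square-integrable random vectors $y,v$, define the *transport gap*
$$\eta(y,v)=\mathbb E\|y-v\|^2-\mathsf W^2(\mathcal L(y),\mathcal L(v))\ \ge 0.$$
Our analysis uses the regularizer only through the next proposition.

**Proposition 1.** *Let $\Omega$ be a regularizer.*

*(a) Let $y$ be square-integrable. If $v$ minimizes $\|y-x\|^2+\Omega(x)$ up to an expected objective error $\eta_0<\infty$, then $v$ is square-integrable and $\eta(y,v)\le\eta_0$.*

*(b) Let $\Omega$ be $\Gamma$-invariant, and let $Y$ be square-integrable with a density. Let $Q$ be Haar distributed on $\Gamma$ and independent of $Y$. Then $Q\widehat W$ is almost surely the unique solution of (Obj) for the data $QY$, and*
$$\mathsf W^2\big(\mathcal L(Q\widehat W),\mathcal L(QW)\big)=T\mathcal M^2.$$

See Appendix A.1 for the proof.

One case of (Obj) isolates the marginal constraint of GBDSP. Fix latent tasks $L=[L_1,\dots,L_k]$ and a probability vector $\mathbf a$ such that each $Ta_i$ is an integer. Take an optimal vertex $S^\ddagger$ of the linear program
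$$\min_{S^\ddagger\in\Pi(\mathbf a,\mathbf 1/T)}\ \sum_{i,t}S^\ddagger_{it}\|Y_t-L_i\|^2, \tag{OT}$$
and set $\widehat W=TLS^\ddagger$. At a vertex, $TS^\ddagger$ is a zero-one matrix. Thus (OT) solves (Obj) with $\Omega=0$ on matrices that use each $L_i$ exactly $Ta_i$ times, and $\Omega=\infty$ elsewhere. It runs in polynomial time and uses neither $\sigma$ nor a grouping.

### 2.3 Theoretical Analysis

We begin with the general inequality.

**Theorem 1** (Distributional accuracy controls risk). *Let $\mu$ be any law on $\mathbb R^D$ with finite second moment. Let $y=\theta+\sigma g$, where $\theta\sim\mu$ and $g\sim\mathcal N(0,I_D)$ are independent. Let $v$ be any square-integrable estimator, possibly randomized. For $\tau>\sigma$, put $m=\mathrm{mmse}_\mu(\tau)$ and $P=\mathsf W(\mathcal L(v),\mu)$. Then*
$$\mathbb E\|v-\theta\|^2\ \le\ \frac{m+(\sqrt m+P)^2+\eta(y,v)}{1-\sigma/\tau}.$$
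*In particular, the optimal transport map $\nabla\varphi$ from $\mathcal L(y)$ to $\mu$ satisfies*
$$\mathrm{mmse}_\mu(\sigma)\ \le\ \mathbb E\|\nabla\varphi(y)-\theta\|^2\ \le\ \frac{2\,\mathrm{mmse}_\mu(\tau)}{1-\sigma/\tau}.$$

See Appendix B.1 for the proof. The idea is to keep the estimate $v$ fixed and construct a second signal and noise with the original joint law. The new signal is close to $v$, and the new noise is almost as correlated with $v$ as the old one. If the risk were large, the new observation would give a cheaper transport plan.

The correlation between noise and estimate can be arbitrarily larger than the Bayes risk. The proof cancels this term without ever bounding it. For comparison, majorizing measure theory characterizes the largest possible such correlation up to a constant factor [Liu, 2025, van Handel, 2025]. Theorem 1 controls the error of the transport plan at each noise level.

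Applying the theorem to the uniform law on an orbit removes the prior.

**Theorem 2** (Risk of symmetric regularization). *In model (1), let $\Omega$ be any $\Gamma$-invariant regularizer and let $\widehat W$ solve (Obj). For every $W$ and every $\tau>\sigma$,*
$$\max\{\mathcal B(\sigma),\mathcal M^2\}\ \le\ \mathcal R\ \le\ \frac{\mathcal B(\tau)+\big(\sqrt{\mathcal B(\tau)}+\mathcal M\big)^2}{1-\sigma/\tau}\ \le\ \frac{3\mathcal B(\tau)+2\mathcal M^2}{1-\sigma/\tau}.$$

See Appendix B.2 for the proof. The latent tasks may be learned from $Y$ itself. Taking $\tau=2\sigma$ gives $\mathcal R\le6\mathcal B(2\sigma)+4\mathcal M^2$. Hence, whenever the risk is much larger than $\mathcal B(2\sigma)$, a constant fraction of it remains after the best possible reassignment of the learned models.

The theorem also covers maximum likelihood on the orbit $\Gamma W$ of any compact group, for which $\mathcal M=0$. Along any sequence of orbits, if some estimator has vanishing normalized squared error at noise $(1+\epsilon)\sigma$ for a fixed $\epsilon>0$, then so does maximum likelihood at noise $\sigma$.

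We next relate the oracle to task groups. For a partition into groups of sizes $T_1,\dots,T_K$, let $p_j=T_j/T$. Let $\mu_j$ be the empirical law of group $j$, and let $r_j$ be the dimension of its affine hull. Put
$$\bar r=\sum_jp_jr_j,\qquad H=\sum_jp_j\log(1/p_j)\le\log K.$$
If $W=LS$ with $S$ block-diagonal, then $r_j$ is at most the number of latent tasks in block $j$.

**Proposition 2.** *For every partition of the tasks,*
$$\mathcal B(\tau)\le\mathrm{mmse}_{\mu_W}(\tau)\le\sum_jp_j\,\mathrm{mmse}_{\mu_j}(\sqrt2\,\tau)+4\tau^2H\le\tau^2(2\bar r+4H).$$

See Appendix A.2 for the proof. Combining it with Theorem 2 gives a guarantee for the marginal constraint alone.

**Corollary 1.** *In model (1), let $\widehat W$ come from (OT), and let $\nu=\sum_ia_i\delta_{L_i}$. Simultaneously for all partitions of the tasks,*
$$\mathcal R\le48\sigma^2(\bar r+2H)+4\,\mathsf W^2(\nu,\mu_W).$$
*If $\nu=\mu_W$, then $\mathcal R\le2\mathcal B(\tau)/(1-\sigma/\tau)$ for every $\tau>\sigma$.*

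The first bound has no explicit dependence on $d$ or $k$, and the groups need not be separated. The second is a guarantee for least-squares matching on an arbitrary point cloud.

The argument tolerates small departures from Gaussian noise. This lets us treat classification tasks that have their own inputs, possibly with far fewer examples than features.

**Theorem 3** (Classification). *Suppose each task $t$ has $n$ examples $(x_{ti},\ell_{ti})$, identically distributed within the task, and all examples are independent. Assume $x_{ti}\sim\mathcal N(0,I_d)$ and $\ell_{ti}\in\{-1,1\}$. Assume the conditional law of $\ell_{ti}$ depends on $x_{ti}$ only through $\langle e_t,x_{ti}\rangle$, for a unit vector $e_t$. Set*
$$w_t=\mathbb E[\ell_{ti}x_{ti}],\qquad Y_t=\frac1n\sum_i\ell_{ti}x_{ti}.$$
*Let $\widehat W$ solve (Obj) with any permutation-invariant regularizer. Then, for every partition of the tasks,*
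$$\mathcal R\le24\,\mathcal B(2/\sqrt n)+16\mathcal M^2+\frac{40}n\le\frac{384(1+\bar r+H)}n+16\mathcal M^2.$$

See Appendix B.3 for the proof. Here $w_t$ is the best linear predictor under squared loss, so $\mathcal R$ is the average excess risk. The objective is the empirical squared loss with the input covariance replaced by its known value. $\mathcal B$ remains the Gaussian oracle risk of Definition 1.

Finally, every least-squares estimator with bounded range has a prior for which its law is exactly right. This gives an admissibility theorem without convexity or symmetry.

**Theorem 4** (Approximate admissibility). *Let $\Omega$ be a regularizer that is infinite outside a compact set $\mathcal C\subset\mathbb R^D$. Let $\hat\theta(y)$ minimize $\|y-x\|^2+\Omega(x)$. For every estimator $F$ and all $\tau>\sigma>0$, some $x\in\mathcal C$ satisfies*
$$\mathbb E\|\hat\theta(x+\sigma g)-x\|^2\le\frac{2}{1-\sigma/\tau}\,\mathbb E\|F(x+\tau g)-x\|^2.$$

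See Appendix B.4 for the proof. The convex results of Chatterjee [2014] and Chen et al. [2017] compare estimators at equal noise levels. The construction in Appendix B.5 shows that such a comparison fails without convexity.

## 3 Sharpness Study

### 3.1 Removing the Marginal Constraint

Without the constraint on row sums, (OT) gives each task its nearest latent task. This can cause arbitrarily large negative transfer, even when the latent tasks are exact.

**Proposition 3.** *For all $\sigma,C>0$, there is a matrix $W$ with two task groups such that, in model (1) with $L=W$ and $\mathbf a=\mathbf 1/T$, (OT) has risk at most $\sigma^2$, while the nearest-latent-task rule has risk at least $C\sigma^2$.*

See Appendix A.3 for the proof.

### 3.2 Removing the Extra Noise

**Theorem 5.** *Fix $\tau>\sigma>0$, and put $\rho=\sigma/\tau$ and $\kappa=1-2/\pi$. In model (1), run (OT) with $L=W$ and $\mathbf a=\mathbf 1/T$. Taking the supremum over all $d$, $T$ and $W$ with at least two distinct columns,*
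$$\frac1{3(1-\rho)}\ \le\ 2+\frac{2\kappa\rho^2}{1-\rho^2}\ \le\ \sup\frac{\mathcal R}{\mathcal B(\tau)}\ \le\ \frac2{1-\rho}.$$
*Moreover, $\sup\mathcal R/\mathcal B(\sigma)=\infty$.*

See Appendix B.5 for the proof. The factor in our bound is therefore within $6$ of optimal for every $\rho$, and it is asymptotically exact as $\rho\to0$. The hard instances are block-diagonal, with groups in mutually orthogonal subspaces.

## 4 Conclusion

Under Gaussian noise of a common level, the risk of symmetric regularized least squares is governed by an oracle risk and by the error in the learned task distribution. A correct marginal constraint removes the second term and adapts to every grouping at once.

The guarantees concern squared error averaged over tasks. They do not bound the error of each group or the number of wrong assignments. For GBDSP they concern global minimizers, which alternating optimization need not find, and we do not bound the mismatch of its learned latent tasks. Theorem 2 shows that this mismatch is the only statistical quantity left to control.

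# Appendix

## A Proofs of the Propositions

### A.1 Proof of Proposition 1

*Proof.* Put $\Phi(y)=\min_x\{\|y-x\|^2+\Omega(x)\}$. If $\Omega(x_0)<\infty$, then
$$0\le\Phi(y)\le\|y-x_0\|^2+\Omega(x_0).$$

**(a)** This bound makes $\Phi(y)$ integrable. By hypothesis,
$$\mathbb E\|y-v\|^2+\mathbb E\Omega(v)\le\mathbb E\Phi(y)+\eta_0,$$
so both terms on the left are finite. Any coupling $(y',v')$ with the same marginals satisfies
$$\mathbb E\|y'-v'\|^2+\mathbb E\Omega(v)\ge\mathbb E\Phi(y).$$
Subtract the two inequalities and take the infimum over couplings.

**(b)** The function
$$\|y\|^2-\Phi(y)=\sup_x\{2\langle y,x\rangle-\|x\|^2-\Omega(x)\}$$
is finite and convex. Twice any minimizer at $y$ is a subgradient at $y$, so the minimizer is unique for almost every $y$. By invariance, $Q\widehat W$ is the minimizer for $QY$.

Let $V$ be a measurably chosen nearest point to $\widehat W$ in $\Gamma W$. Since $Q$ is independent of $V$, the matrix $QV$ has the law of $QW$. The coupling $(Q\widehat W,QV)$ has cost $T\mathcal M^2$. No coupling costs less, because its second coordinate must lie in $\Gamma W$. $\square$

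### A.2 Proof of Proposition 2

*Proof.* Apply the posterior mean for $\mu_W$ to each column separately. At every permutation of $W$, this estimator has average risk $\mathrm{mmse}_{\mu_W}(\tau)$. This gives the first inequality.

Draw a task uniformly. Let $\theta$ be its vector and $J$ its group, and put $y_\gamma=\sqrt\gamma\,\theta+g$. The I-MMSE identity [Guo et al., 2005] states that, for every prior with finite second moment,
$$\frac{d}{d\gamma}I(\theta;y_\gamma)=\frac12\mathrm{mmse}(\gamma^{-1/2}).$$
By the chain rule, $I(\theta;y_\gamma)-I(\theta;y_\gamma\mid J)=I(J;y_\gamma)\in[0,H]$. With $\gamma_0=\tau^{-2}$, it follows that
$$\frac12\int_{\gamma_0/2}^{\gamma_0}\Big(\mathrm{mmse}_{\mu_W}(\gamma^{-1/2})-\sum_jp_j\,\mathrm{mmse}_{\mu_j}(\gamma^{-1/2})\Big)d\gamma\le H.$$
By monotonicity, the integrand is at least $\mathrm{mmse}_{\mu_W}(\tau)-\sum_jp_j\,\mathrm{mmse}_{\mu_j}(\sqrt2\tau)$. This gives the second inequality.

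Projection onto the affine hull of group $j$ has risk $2\tau^2r_j$ at noise $\sqrt2\tau$. This gives the third. $\square$

### A.3 Proof of Proposition 3

*Proof.* Work in $\mathbb R\times\mathbb R^q$, with $s=\sigma/2$ and $T=2^{q+1}$. Half of the tasks equal zero. The others are the points $(A,sc)$ with $c\in\{\pm q^{-1/2}\}^q$.

At noise $2\sigma$, threshold the first coordinate at $A/2$ and output $(0,0)$ or $(A,0)$. This shows
$$\mathcal B(2\sigma)\le s^2/2+A^2e^{-A^2/(32\sigma^2)}.$$
By Corollary 1, (OT) has risk at most $4\mathcal B(2\sigma)$. For large $A$ this is at most $\sigma^2$, uniformly in $q$.

A zero task is observed as $y=\sigma(g_0,g_1)\in\mathbb R\times\mathbb R^q$, and
$$\|y\|^2-\min_c\|y-(A,sc)\|^2=2\sigma Ag_0+2\sigma s\,\frac{\|g_1\|_1}{\sqrt q}-A^2-s^2.$$
For fixed $A$, this tends to $+\infty$ in probability as $q\to\infty$. So the nearest-latent-task rule sends a zero task to the other group with probability tending to one. The lower limit of its risk is at least $A^2/2$. Choose $A$ large, and then $q$. $\square$

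## B Proofs of the Theorems

### B.1 Proof of Theorem 1

We use the inequality of Talagrand [1996]: for $\gamma_\tau=\mathcal N(0,\tau^2I_D)$ and every probability law $\lambda$ on $\mathbb R^D$,
$$\mathsf W^2(\lambda,\gamma_\tau)\le2\tau^2\,\mathrm{KL}(\lambda\,\|\,\gamma_\tau). \tag{2}$$
Using (2) to turn an entropy bound into correlation with a Gaussian is a known device; see Bai et al. [2023]. We combine it with posterior resampling.

**Lemma 1** (Resampling the signal and the noise). *Let $\mu$ have finite second moment, and let $\theta\sim\mu$ and $g\sim\mathcal N(0,I_D)$ be independent. Let $v$ be any square-integrable random vector on the same space. For $\tau>0$, put*
$$R=\mathbb E\|v-\theta\|^2,\qquad m=\mathrm{mmse}_\mu(\tau),\qquad P=\mathsf W(\mathcal L(v),\mu).$$
*On an extension of the space, there is a pair $(\theta',g')$ with the same law as $(\theta,g)$ such that*
$$\mathbb E\|v-\theta'\|^2\le m+(\sqrt m+P)^2, \tag{3}$$
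$$2\tau\,\mathbb E\langle g-g',v\rangle\le R. \tag{4}$$

*Proof.* **Step 1: a noisy summary of $v$.** Using an optimal coupling, adjoin $u\sim\mu$ with $\mathbb E\|u-v\|^2=P^2$. Let $h\sim\mathcal N(0,I_D)$ be independent of $(\theta,g,v,u)$. Put
$$z=u+\tau h,\qquad \bar y=\theta+\tau g.$$
Then $\bar y\to u\to z$ is a Markov chain, and $(u,z)$ has the same law as $(\theta,\bar y)$. By data processing,
$$I(\bar y;z)\le I(u;z)=I(\theta;\bar y).$$
Add $\mathrm{KL}(\mathcal L(\bar y)\,\|\,\gamma_\tau)$ to both sides. The chain rule for relative entropy gives
$$\mathbb E\,\mathrm{KL}\big(\mathcal L(\bar y\mid z)\,\|\,\gamma_\tau\big)\le\mathbb E\,\mathrm{KL}\big(\mathcal L(\bar y\mid\theta)\,\|\,\gamma_\tau\big)=\frac{\mathbb E\|\theta\|^2}{2\tau^2}. \tag{5}$$

**Step 2: the new noise.** For each value of $z$, take an optimal coupling of $\mathcal L(\bar y\mid z)$ and $\gamma_\tau$. These couplings can be chosen measurably [Villani, 2009, Corollary 5.22]. Given $(\bar y,z)$, draw $\tau g'$ from the conditional law of the second coordinate.

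Given $z$, the vector $g'$ is standard Gaussian. Hence $g'$ is independent of $z$. By (2) and (5),
$$\mathbb E\|\bar y-\tau g'\|^2\le\mathbb E\|\theta\|^2.$$
Expand the left side and use $\mathbb E\|\bar y\|^2=\mathbb E\|\theta\|^2+\tau^2D$. This yields
$$\mathbb E\langle\bar y,g'\rangle\ge\tau D. \tag{6}$$
Since $\theta$ and $g$ are independent, $\mathbb E\|\bar y-v\|^2=R+\tau^2D-2\tau\,\mathbb E\langle g,v\rangle$. Therefore, by (6),
$$\begin{aligned}
0&\le\mathbb E\|\bar y-v-\tau g'\|^2\\
&=\mathbb E\|\bar y-v\|^2-2\tau\,\mathbb E\langle\bar y,g'\rangle+2\tau\,\mathbb E\langle v,g'\rangle+\tau^2D\\
&\le R-2\tau\,\mathbb E\langle g-g',v\rangle .
\end{aligned}$$
This is (4).

**Step 3: the new signal.** Draw $\theta'$ from $\mathcal L(u\mid z)$, conditionally independently of all previous variables given $z$. Then $\theta'\sim\mu$. It is generated from $z$ and fresh randomness, so it is independent of $g'$. Thus $(\theta',g')$ has the law of $(\theta,g)$.

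Let $\bar u=\mathbb E[u\mid z]$. Both $\mathbb E\|u-\bar u\|^2$ and $\mathbb E\|\theta'-\bar u\|^2$ equal $m$. Also $\mathbb E[\theta'\mid z,v]=\bar u$, so
$$\mathbb E\|v-\theta'\|^2=\mathbb E\|v-\bar u\|^2+m\le(P+\sqrt m)^2+m,$$
by the triangle inequality in $L^2$. This is (3). $\square$

*Proof of Theorem 1.* Take $(\theta',g')$ from Lemma 1, and put $R'=\mathbb E\|v-\theta'\|^2$. The vector $y'=\theta'+\sigma g'$ has the law of $y$, so $(y',v)$ is a coupling of $\mathcal L(y)$ and $\mathcal L(v)$. By (4),
$$\begin{aligned}
\eta(y,v)&\ge\mathbb E\|y-v\|^2-\mathbb E\|y'-v\|^2\\
&=R-R'-2\sigma\,\mathbb E\langle g-g',v\rangle\\
&\ge(1-\sigma/\tau)R-R'.
\end{aligned}$$
Now apply (3).

The law of $y$ has a density, so the optimal transport map exists by Brenier's theorem. For this map, $P=\eta=0$. The lower bound holds for every estimator. $\square$

### B.2 Proof of Theorem 2

*Proof.* Take $Q$ as in Proposition 1(b). Put $\theta=QW$, $g=QG$ and $v=Q\widehat W$, and let $\mu=\mathcal L(\theta)$. Given $Q$, the matrix $g$ is standard Gaussian, so it is independent of $\theta$. By Proposition 1,
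$$\mathbb E\|v-\theta\|^2=T\mathcal R,\qquad P^2=T\mathcal M^2,\qquad\eta(\theta+\sigma g,v)=0.$$

The posterior mean for $\mu$ is $\Gamma$-equivariant, so its risk is constant on $\Gamma W$. A Bayes rule with constant risk is minimax. Hence $\mathrm{mmse}_\mu(\tau)=T\mathcal B(\tau)$ for every $\tau>0$.

Theorem 1 gives the first upper bound, and $(a+b)^2\le2a^2+2b^2$ gives the second.

Since $v$ is an estimator based on $\theta+\sigma g$, we have $\mathcal R\ge\mathcal B(\sigma)$. Since $W\in\Gamma W$, we have $\mathcal R\ge\mathcal M^2$. $\square$

### B.3 Proof of Theorem 3

*Proof.* Put $\sigma=n^{-1/2}$, and let $E_t$ be the orthogonal projection onto $e_t^\perp$. The vectors $E_tx_{ti}$ are Gaussian and independent of the labels. Hence $E_tw_t=0$ and $E_tY_t\sim\mathcal N(0,\sigma^2E_t)$.

Take fresh independent variables $\omega_t\sim\mathcal N(0,1)$, and define
$$G_t=\sigma^{-1}E_tY_t+\omega_te_t,\qquad Z_t=\big(\langle Y_t-w_t,e_t\rangle-\sigma\omega_t\big)e_t.$$
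Then $G$ is standard Gaussian and $Y=W+\sigma G+Z$. The variance of $\ell_{ti}\langle e_t,x_{ti}\rangle$ is at most one, so
$$\delta^2:=\mathbb E\|Z\|^2\le2T/n.$$

Apply one independent uniform column permutation to $(W,G,Z,Y,\widehat W)$, and call the result $(\theta,g,\zeta,y,v)$. As before, $\theta$ and $g$ are independent. The matrix $Y$ has a density, because the inputs have a joint density given the labels. Proposition 1 gives $\eta(y,v)=0$ and $P^2=T\mathcal M^2$.

Apply Lemma 1 with $\tau=2\sigma$. Then adjoin $\zeta'$ so that $(\theta',g',\zeta')$ has the law of $(\theta,g,\zeta)$. The vector $y'=\theta'+\sigma g'+\zeta'$ has the law of $y$, so
$$\mathbb E\|y-v\|^2\le\mathbb E\|y'-v\|^2.$$
Expand both sides and cancel the common term $\mathbb E\|\sigma g+\zeta\|^2$. With $R$ and $R'$ as in Appendix B.1,
$$\begin{aligned}
R-R'&\le2\sigma\,\mathbb E\langle g-g',v\rangle+2\,\mathbb E\langle\zeta,v-\theta\rangle-2\,\mathbb E\langle\zeta',v-\theta'\rangle\\
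&\le R/2+2\delta\sqrt R+2\delta\sqrt{R'}\\
&\le3R/4+R'+5\delta^2.
\end{aligned}$$
Thus $R\le8R'+20\delta^2$. By (3), $R'\le T\big(3\mathcal B(2\sigma)+2\mathcal M^2\big)$. Dividing by $T$ gives the first inequality.

Proposition 2 gives $\mathcal B(2\sigma)\le(8\bar r+16H)/n$, which yields the second. $\square$

### B.4 Proof of Theorem 4

Kur et al. [2023] prove admissibility for convex classes by finding a fixed point of the mean of the estimator. We use a fixed point of its law.

*Proof.* Consider the Markov kernel $x\mapsto\mathcal L(\hat\theta(x+\sigma g))$ on $\mathcal C$. It is continuous in total variation, because $x\mapsto\mathcal N(x,\sigma^2I)$ is. By the Krylov–Bogolyubov theorem, a Feller kernel on a compact metric space has an invariant probability law. Call it $\mu$.

For $\theta\sim\mu$, the estimator $v=\hat\theta(\theta+\sigma g)$ has law $\mu$. Its transport gap is zero by Proposition 1(a). Theorem 1 gives
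$$\mathbb E\|v-\theta\|^2\le\frac{2\,\mathrm{mmse}_\mu(\tau)}{1-\sigma/\tau}\le\frac{2\,\mathbb E\|F(\theta+\tau g)-\theta\|^2}{1-\sigma/\tau}.$$
The claimed inequality holds on average over $\mu$, and therefore at some point of $\mathcal C$. $\square$

### B.5 Proof of Theorem 5

*Proof.* The upper bound is Corollary 1. The leftmost inequality follows from
$$2(1-\rho)+\frac{2\kappa\rho^2}{1+\rho}\ge\kappa\big(2-2\rho+\rho^2\big)\ge\kappa>\frac13.$$
It remains to prove the middle inequality and the final claim.

**Step 1: the construction.** Choose $\beta>0$ with $\beta^2>(1-\rho^2)/(\kappa\rho^2)$. Then choose $\epsilon>0$ with
$$\rho\sqrt{1+\kappa\beta^2}>1+\epsilon. \tag{7}$$
For integers $K\ge2$ and $q\ge1$, put $A=(1+\epsilon)\tau\sqrt{2\log K}$ and $s=\beta A$.

Split $\mathbb R^{K(q+1)}$ into $K$ blocks of the form $\mathbb R\times\mathbb R^q$. Let $\Theta$ consist of the vectors that equal $(A,sc)$ in one block, for some $c\in\{\pm q^{-1/2}\}^q$, and vanish elsewhere. Let $\mu$ be uniform on $\Theta$.

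Block permutations and sign changes act transitively on $\Theta$. So the nearest point of $\Theta$ to $\theta+\sigma g$ also has law $\mu$. Denote the risk of this nearest-point estimator by $R_0$.

**Step 2: the oracle finds the group.** At noise $\tau$, select the block with the largest first coordinate. Output $(A,0)$ in that block and zero elsewhere. The maximum of $K-1$ independent standard Gaussians is $(1+o(1))\sqrt{2\log K}$ in probability. Hence the selected block is correct with probability tending to one as $K\to\infty$, and this probability does not depend on $q$. Uniformly in $q$,
$$\mathrm{mmse}_\mu(\tau)\le(\beta^2+o(1))A^2. \tag{8}$$

**Step 3: least squares misses the group.** Write $(y_j^0,y_j^1)$ for block $j$ of the observation at noise $\sigma$. All points of $\Theta$ have the same norm. The nearest point therefore lies in the block that maximizes
$$Ay_j^0+s\,\|y_j^1\|_1/\sqrt q.$$

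Fix $K$ and let $q\to\infty$. For a standard Gaussian $\xi$, we have $\operatorname{Var}|\xi|=\kappa$ and
$$\mathbb E\big|s/\sqrt q+\sigma\xi\big|=\sigma\sqrt{2/\pi}+O(1/q).$$
Subtract the common value $s\sigma\sqrt{2q/\pi}$ from the $K$ scores. By the Lindeberg central limit theorem, they converge jointly in law to
$$A^2\,\mathbf 1\{j=j_0\}+\sigma A\sqrt{1+\kappa\beta^2}\;\xi_j,$$
where $j_0$ is the true block and the $\xi_j$ are independent standard Gaussians.

By (7), the largest limiting score belongs to a wrong block with probability tending to one as $K\to\infty$. A wrong block costs exactly $2(A^2+s^2)$. Taking $q$ large enough for each $K$, we obtain
$$R_0\ge(2+2\beta^2-o(1))A^2. \tag{9}$$

Both estimators have constant risk on $\Theta$, and the one in Step 2 does no worse at noise $\sigma$. Since $\beta$ can be arbitrarily small when $\rho$ is close to one, this also justifies the remark after Theorem 4.

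**Step 4: finitely many tasks.** Fix $K$ and $q$. Let $W$ list every point of $\Theta$ exactly $N$ times, and let $N\to\infty$.

By Step 1 and the law of large numbers, the nearest-point rule uses each point $N+o(N)$ times, almost surely. Reassigning $o(N)$ tasks makes it feasible for (OT). Reassigning task $t$ changes the total squared distance by $O(1+\|G_t\|)$. By Cauchy–Schwarz, the total change is $o(N)$. Hence the total squared distance attained by (OT) exceeds that of the nearest-point rule by $o(N)$.

Define the *margin* of a task as the difference between its second smallest and smallest squared distances to $\Theta$. A task that does not receive its nearest point pays at least its margin. For every $b>0$, only $o(N)$ tasks with margin at least $b$ can therefore be reassigned. Margins are almost surely positive, so the limiting fraction of tasks with margin below $b$ tends to zero as $b\to0$.

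It follows that the two rules agree on all but $o(N)$ tasks. Their losses are bounded, so $\mathcal R\to R_0$.

**Step 5: conclusion.** By Proposition 2, $\mathcal B(\tau)\le\mathrm{mmse}_\mu(\tau)$. Equations (8) and (9) give
$$\sup\mathcal R/\mathcal B(\tau)\ge2+2/\beta^2.$$
Letting $\beta^2$ decrease to $(1-\rho^2)/(\kappa\rho^2)$ proves the middle inequality.

Finally, $\mathcal B(\sigma)\le\mathcal B(\tau)$ for every $\tau>\sigma$. Letting $\tau$ decrease to $\sigma$ shows that $\sup\mathcal R/\mathcal B(\sigma)=\infty$. $\square$
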